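\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathtools}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dn}{\mathbb{D}_\nu}
\newcommand{\Sn}{\mathcal{S}_\nu}
\newcommand{\fkz}{\mathfrak{z}}
\newcommand{\nxt}[1]{\lfloor #1+1\rfloor_\nu}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A short proof of a robust predictive stabilization condition for
polytopic discrete switched affine systems with a unit input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For discrete switched affine systems with polytopic uncertainty and a
one-step input delay, Portilla, Albea and Seuret gave matrix inequalities
under which a predictive min-switching law makes a level set around a stable
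nominal limit cycle invariant and robustly globally exponentially stable. We
prove their theorem by one chain of inequalities, in which the given matrix
is evaluated on a vector containing the next prediction error. No S-procedure
or Schur complement is used, and two hypotheses are dropped. Under the same
conditions, the chain also yields finite-time entry into the set and an
exponential estimate of the Euclidean distance to it.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A switched affine system is steered only by choosing, at each instant, one of
finitely many affine maps. Power converters are the standard application
\citep{albea2015hybrid}. In discrete time such a choice cannot, in general,
hold the state at a desired point, so the target is a neighborhood of that
point \citep{deaecto2017} or a limit cycle \citep{egidio2020}.

For systems without delay, \citet{serieye2023} designed min-switching laws
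that stabilize a limit cycle or, when the model is uncertain, a set around
it. Bounded disturbances were added by \citet{seuret2023}. For a known model
with an input delay, \citet{portilla2024} applied the min-switching law to a
predicted state.

Uncertainty and a unit delay were treated together by
\citet[Theorem~2]{portilla2026}, whose proof is the only one we know of.
After three lemmas on the predictor, it expands the six-term increment of a
Lyapunov function $V$ and bounds it in several stages. Decrease outside the
attractor is then turned into a matrix inequality by an S-procedure, and this
is brought to the stated form by a Schur complement. A last step deals with
invariance and arrives at $V(\xi^+)\leq(1-\gamma)V(\xi)+\gamma$.

This paper reaches that inequality directly, from two observations. First,
$V$ lies below a two-term function whose next value is exactly the cost
minimized by the controller plus the weighted square of the next prediction
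error. Second, the last block row of the linear matrix inequality (LMI) need
not be eliminated. When its variable is set to minus that prediction error,
the LMI is already the required bound. Attraction and invariance then follow
together, and the increment of $V$ is never formed. The argument also shows
that two hypotheses and one of the two matrix variables are superfluous.

The controller, the function $V$, the LMI and the theorem are due to
\citet{portilla2026}. We share with their proof the elementary predictor
identities, derived again below, and the use of convexity. Our comparison of
the two functions is the equality form of their use of Young's inequality.
Bounding the minimum by its value at the next index of the cycle is the device
of \citet{serieye2023} and \citet{seuret2023}. Reading an enlarged LMI as a
quadratic form in variables linked by the dynamics is a classical idea
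\citep{deoliveira2001,ebihara2015}, and recursions like the one above are
familiar from quadratic boundedness \citep{alessandri2004}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:design}
contains the theorem, its proof and its consequences.
Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusions} concludes.

\textbf{Notation:} $\mathbb S^n$ is the space of real symmetric $n\times n$
matrices, $\succ0$ ($\succeq0$) means positive definite (semidefinite), and
$\star$ marks a block determined by symmetry. We write
$\|v\|_M^2=v^\top Mv$ for every $M\in\mathbb S^n$, definite or not. Tuples
stand for stacked column vectors, and $\mathrm{Co}$ is the convex hull. The
Euclidean norm is $|v|$, and $|v|_{\mathcal S}$ is the Euclidean distance
from $v$ to a set $\mathcal S$.

\section{Problem formulation}\label{sec:problem}
\subsection{Uncertain switched affine systems with a unit delay}
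The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A_{\sigma_{k-1}}x_k+B_{\sigma_{k-1}},
\end{equation}
with state $x_k\in\R^n$. The mode $\sigma_k\in\mathbb K=\{1,\dots,K\}$ is
selected at time $k$ and acts one step later. The pair $[A_j,B_j]$ is unknown
and may change arbitrarily with time inside the polytope
\[
\mathcal P_j=\mathrm{Co}\big([A_j^\ell,B_j^\ell]\big)_{\ell\in\mathbb L},
\]
where $\mathbb L$ is finite. A nominal pair
$[\bar A_j,\bar B_j]\in\mathcal P_j$ is fixed for each $j\in\mathbb K$.

\subsection{Nominal limit cycle}
Let $\nu:\N\to\mathbb K$ be periodic with least period $N_\nu$, and let
$\Dn=\{1,\dots,N_\nu\}$. The cyclic successor of $i\in\Dn$ is written
$\nxt{i}$.

\begin{assumption}\label{ass:nominal}
There are $\mu\in(0,1)$, vectors $\rho_i\in\R^n$ and matrices $P_i\succ0$
such that, for all $i\in\Dn$,
\begin{gather}
\rho_{\nxt{i}}=\bar A_{\nu(i)}\rho_i+\bar B_{\nu(i)},\label{eq:cycle}\\
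\bar A_{\nu(i)}^\top P_{\nxt{i}}\bar A_{\nu(i)}\prec(1-\mu)P_i.
\label{eq:nominal}
\end{gather}
\end{assumption}

A pair $[A,B]\in\mathcal P_{\nu(i)}$ fails to satisfy \eqref{eq:cycle} by the
amount
\begin{equation}\label{eq:delta}
\delta_i=\delta_i(A,B)=A\rho_i+B-\rho_{\nxt{i}}.
\end{equation}

\subsection{Control objectives}
The aim is to show that a level set of $V$ is invariant and globally
exponentially stable, uniformly in the uncertainty. The proof of
\citet{portilla2026} measures the deviation from this set by the excess of
$V$ over $1$. Theorem~\ref{th:main} establishes their result in that sense,
with the same set and the same rate. One may instead measure the deviation by
the Euclidean distance. That version, which their proof does not work out, is
Corollary~\ref{cor:distance}.

\section{Robust predictive control design}\label{sec:design}
\subsection{The predictor and its properties}
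Write the mode acting at time $k$ as $\sigma_{k-1}=\nu(\theta_k)$, and let
$(z,\vartheta)$ store the previous value of $(x,\theta)$. The full state is
$\xi=(x,z,\theta,\vartheta)\in\mathbb H^n:=\R^{2n}\times\Dn^2$, and a
superscript $+$ denotes the value at the next instant. The current and
previous nominal predictions are
\[
\chi_1=\bar A_{\nu(\theta)}x+\bar B_{\nu(\theta)},\qquad
\fkz_1=\bar A_{\nu(\vartheta)}z+\bar B_{\nu(\vartheta)}.
\]
With the predictive min-switching law, \eqref{eq:plant} becomes
\begin{equation}\label{eq:loop}
\begin{aligned}
x^+&=Ax+B,& z^+&=x,\\
\theta^+&\in\argmin_{i\in\Dn}\|\chi_1-\rho_i\|_{P_i}^2,\quad&
\vartheta^+&=\theta.
\end{aligned}
\end{equation}
A solution may start anywhere in $\mathbb H^n$ and, at each step, use any
$[A,B]\in\mathcal P_{\nu(\theta)}$ and any minimizer. Set
\[
e=x-\rho_\theta,\qquad p=\fkz_1-\rho_\theta,\qquad w=x^+-\chi_1,
\]
so that $w$ is the next prediction error. Then
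\begin{subequations}\label{eq:pred}
\begin{align}
\fkz_1^+&=\chi_1,\label{eq:shift}\\
\chi_1-\rho_{\nxt{\theta}}&=\bar A_{\nu(\theta)}e,\label{eq:chi}\\
w&=(A-\bar A_{\nu(\theta)})e+\delta_\theta.\label{eq:w}
\end{align}
\end{subequations}
The first identity holds because $(z^+,\vartheta^+)=(x,\theta)$. The second
is the definition of $\chi_1$ minus \eqref{eq:cycle}. The third is
$x^+-\rho_{\nxt{\theta}}=Ae+\delta_\theta$, which follows from
\eqref{eq:delta}, minus the second.

\subsection{Main result}
The following statement is Theorem~2 of \citet{portilla2026} with two of its
hypotheses removed (see Remark~\ref{rem:hyp}).

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:nominal} hold. Take $\gamma\in(0,1)$ and
$Q,R\in\mathbb S^n$ with $R\succeq0$, put $G=Q+2R$, and define
\begin{multline*}
\Psi_i(A,B)=\\
\begin{bsmallmatrix}
(1-\gamma)(R+Q)-(1-\mu)P_i&-(1-\gamma)Q&0&(A-\bar A_{\nu(i)})^{\!\top}G\\
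\star&(1-\gamma)(P_i+Q-2R)&0&0\\
\star&\star&\gamma&\delta_i^\top G\\
\star&\star&\star&G
\end{bsmallmatrix}.
\end{multline*}
Suppose that
\begin{equation}\label{eq:lmi}
\Psi_i(A_{\nu(i)}^\ell,B_{\nu(i)}^\ell)\succ0,\qquad
\forall i\in\Dn,\ \ell\in\mathbb L.
\end{equation}
Let $V(\xi)=\|p\|_{P_\theta-2R}^2+\|e-p\|_Q^2+\|e\|_R^2$. Then
\[
\Sn=\Big\{\xi\in\mathbb H^n: V(\xi)\leq1,\
\theta\in\argmin_{i\in\Dn}\|\fkz_1-\rho_i\|_{P_i}^2\Big\}
\]
is invariant and robustly globally exponentially stable for \eqref{eq:loop}:
every solution meets the $\argmin$ constraint of $\Sn$ at all times $k\geq1$,
and
\begin{equation}\label{eq:decay}
V(\xi_k)-1\leq(1-\gamma)^k\big(V(\xi_0)-1\big),\qquad\forall k\geq0.
\end{equation}
\end{theorem}

\begin{pf}
Let $U(\xi)=\|p\|_{P_\theta}^2+\|e-p\|_G^2$. Expanding the squares gives
$U-V=\|e-2p\|_R^2\geq0$. For any step of \eqref{eq:loop}, with
$\zeta=(e,p,1,-w)$, we therefore have
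\begin{equation}\label{eq:chain}
\begin{aligned}
V(\xi^+)\leq U(\xi^+)
&=\min_{i\in\Dn}\|\chi_1-\rho_i\|_{P_i}^2+\|w\|_G^2\\
&\leq(1-\mu)\|e\|_{P_\theta}^2+\|w\|_G^2\\
&=(1-\gamma)V(\xi)+\gamma-\zeta^\top\Psi_\theta(A,B)\zeta.
\end{aligned}
\end{equation}
The first equality is \eqref{eq:shift} and the choice of $\theta^+$. For the
second line, take $i=\nxt{\theta}$ and use \eqref{eq:chi} and
\eqref{eq:nominal}. For the third, multiply out
$\zeta^\top\Psi_\theta\zeta$. The first three block rows and columns
contribute $(1-\gamma)V(\xi)-(1-\mu)\|e\|_{P_\theta}^2+\gamma$. By
\eqref{eq:w}, the remaining blocks contribute $-2\|w\|_G^2+\|w\|_G^2$.

Being affine in $[A,B]$, the matrix $\Psi_\theta(A,B)$ is a convex
combination of matrices in \eqref{eq:lmi}, so
$\zeta^\top\Psi_\theta\zeta\geq0$. Hence
$V(\xi^+)-1\leq(1-\gamma)(V(\xi)-1)$, which gives \eqref{eq:decay} and
preserves $V\leq1$. Finally, $\xi^+$ meets the $\argmin$ constraint by
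\eqref{eq:loop} and \eqref{eq:shift}.
\end{pf}

This completes the new proof. Keeping the last term of \eqref{eq:chain} gives
the following addition to it.

\begin{corollary}\label{cor:distance}
Under the hypotheses of Theorem~\ref{th:main}, every solution of
\eqref{eq:loop} enters $\Sn$ in finite time. Moreover, there is $c\geq1$,
the same for all solutions, such that
\begin{equation}\label{eq:ges}
|\xi_k|_{\Sn}\leq c\,(1-\gamma)^{k/2}|\xi_0|_{\Sn},\qquad\forall k\geq0.
\end{equation}
\end{corollary}

\begin{pf}
The set $\Sn$ is closed, and it contains the points
$(\rho_{\nxt{i}},\rho_i,\nxt{i},i)$. Let $\varepsilon>0$ be the least
eigenvalue of the matrices in \eqref{eq:lmi}, so that
$\Psi_\theta(A,B)\succeq\varepsilon I$. Below, $c_1,c_2,c_3$ are positive
constants independent of the solution.

We have $|\zeta|\geq1$, $z^+=e+\rho_\theta$ and
$x^+=\bar A_{\nu(\theta)}e+\rho_{\nxt{\theta}}+w$. Thus
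$|\xi^+|_{\Sn}^2\leq c_1|\zeta|^2$. Suppose that $k\geq1$ and
$\xi_k\notin\Sn$, since \eqref{eq:ges} is trivial otherwise. Then
$V(\xi_k)>1$, so \eqref{eq:chain} and \eqref{eq:decay} at time $k-1$ give
\begin{equation}\label{eq:margin}
\begin{aligned}
\varepsilon\max\big\{1,|\xi_k|_{\Sn}^2/c_1\big\}
&\leq\varepsilon|\zeta_{k-1}|^2\\
&\leq(1-\gamma)^k\big(V(\xi_0)-1\big).
\end{aligned}
\end{equation}
This is impossible for large $k$, which proves finite-time entry.

Let $d=|\xi_0|_{\Sn}$ be attained at $\xi^*\in\Sn$. The right-hand side of
\eqref{eq:loop} does not involve $(z,\vartheta)$, so \eqref{eq:margin} also
holds with $\hat\xi_0=(x_0,z^*,\theta_0,\vartheta^*)$ in place of $\xi_0$.
Evaluating $\Psi_\theta$ on $(e,p,0,0)$ shows that
\begin{equation}\label{eq:positive}
(1-\gamma)V\geq\varepsilon\big(|e|^2+|p|^2\big),
\end{equation}
so $(x,\fkz_1)$ is bounded on $\Sn$. For each $\theta$, $V$ is a quadratic
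polynomial in $(x,\fkz_1)$. The states $\hat\xi_0$ and $\xi^*$ have the same
$\fkz_1$, and $|x_0-x^*|\leq d$. It follows that
\[
V(\hat\xi_0)-1\leq c_2(d+d^2).
\]
Indeed, if $\theta_0=\theta^*$, expand around $\xi^*$, where $V\leq1$.
Otherwise $d\geq1$, and quadratic growth suffices. Now \eqref{eq:margin}
forces $\varepsilon\leq c_2(d+d^2)$, hence $d\geq c_3$. Therefore
$V(\hat\xi_0)-1\leq c_2(1+1/c_3)d^2$, and \eqref{eq:margin} gives
\eqref{eq:ges}.
\end{pf}

\begin{remark}\label{rem:hyp}
\citet{portilla2026} also require $Q\succ0$ and
$\begin{bsmallmatrix}R+Q&-Q\\ \star&P_i+Q-2R\end{bsmallmatrix}\succ0$.
Neither was assumed above. The latter matrix is that of $V$ as a form in
$(e,p)$, so \eqref{eq:positive} shows that its positivity is automatic. The
condition $P_i\succ0$ of Assumption~\ref{ass:nominal} is implicit in their
paper, and also follows from their extra inequality on taking $e=p$.
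\end{remark}

\begin{remark}\label{rem:R}
The variable $R$ can always be taken to be zero. Replacing $(Q,R)$ by
$(Q+2R,0)$ leaves $G$ unchanged, turns $V$ into $U$, and adds
$(1-\gamma)\|e-2p\|_R^2\geq0$ to the quadratic form of $\Psi_i$. So
\eqref{eq:lmi} still holds, and the new attractor is contained in $\Sn$. By
\eqref{eq:chain}, solutions pass from $\Sn$ into it in one step.
\end{remark}

\section{Illustrative example}\label{sec:example}
Take $n=1$ and the two modes
\[
x^+=2x+8+b,\qquad x^+=\tfrac18x-1+b,
\]
where $b$ varies arbitrarily in $[-0.1,0.1]$ and has nominal value $0$. For
the cycle $\nu=\{1,2\}$, Assumption~\ref{ass:nominal} holds with
$(\rho_1,\rho_2)=(0,8)$, $(P_1,P_2)=(16,1)$ and $\mu=2/3$.

Following Remark~\ref{rem:R}, set $R=0$, and choose $Q=25$ and $\gamma=1/3$.
Then $\Psi_i$ is block diagonal with blocks
\[
\frac13\begin{bmatrix}50-P_i&-50\\ \star&50+2P_i\end{bmatrix},\qquad
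\begin{bmatrix}1/3&25b\\ \star&25\end{bmatrix}.
\]
Their diagonal entries are positive, and so are their determinants
$\frac29P_i(25-P_i)$ and $25(\frac13-25b^2)$. Thus \eqref{eq:lmi} holds.

Here $w=b$, so $\zeta^\top\Psi_\theta\zeta\geq\frac13-25b^2\geq\frac1{12}$,
and \eqref{eq:chain} gives $V(\xi^+)\leq\frac23V(\xi)+\frac14$. Whatever the
uncertainty, $\xi_k\in\Sn$ for every $k\geq1$ with
$(3/2)^k\geq4V(\xi_0)-3$.

\section{Conclusions}\label{sec:conclusions}
The stabilization theorem of \citet{portilla2026}, for polytopic uncertainty
and a unit input delay, follows from evaluating its LMI on the single vector
$(e,p,1,-w)$. The same computation removes two hypotheses, shows that one
matrix variable suffices, and leads to finite-time entry and a Euclidean
stability estimate. Longer delays are not treated here.

\end{document}
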